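# Two views can be matched exactly through views that cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two given views, among $K$ shuffled views of the same $n$ objects, can be matched without a single error if errors in the other views are allowed. For weakly correlated Gaussian features and every fixed $K$ we find the sharp threshold, and more generally the threshold for fewer than $n^\theta$ errors. It is the limit of an explicit recursion on blocks of views, and a polynomial-time decoder attains it. It can lie strictly between the two bounds that follow from the work of Wang and Hu. When the other views are mutually uncorrelated, and so always for three views, the threshold has a closed form. In particular, two independent views can be matched exactly through views none of which can be matched exactly to any other. The converse inserts unmatched rows to start an ambiguity and then removes them by an entropy argument.

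## 1. Introduction

When several shuffled lists describe the same objects, often only one correspondence is wanted. Two files have to be linked, the others are consulted because they may help, and mistakes in those others do not matter. We ask when two given views $a,b$ can be matched on every row by an estimator that reads all $K$ views.

We work with weakly correlated Gaussian features and write $w_{uv}\log n$ for the mutual information between views $u$ and $v$ of one object. Two views on their own can be matched almost exactly if $w_{ab}>1$ and exactly if $w_{ab}>2$ (Dai et al., 2019, 2023). Wee et al. (2026) showed that further views help. Wang and Hu (2026) then found three thresholds: for matching all views almost exactly, one pair almost exactly, and all views exactly.

The fourth threshold, for matching one pair exactly, does not seem to have been asked for. Theorem 3 of Wang and Hu gives two bounds on it. Exact matching is possible if some set of views containing $a,b$ has minimum cut above $2$ in the weights $w$. It is impossible if some cut between $a$ and $b$ has weight below $2$.

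Neither bound is the threshold. Take a third view with weight $0.9$ to each of $a$ and $b$. The two bounds leave the range $1.1<w_{ab}<2$ undecided, and we show that the transition is at $w_{ab}=1.6$. Roughly, $n^{0.8}$ objects cannot be linked to their third row, and views $a,b$ must sort out these objects unaided. With more views, the loss of one row makes other rows harder to place, and these effects have to be followed recursively.

**Results.** The number of views is fixed, and thresholds are stated with strict margins.

1. **The threshold for a pair.** For arbitrary weights and $\theta\ge0$ we define a number $\Lambda_{ab}(\theta)$. Fewer than $n^\theta$ errors between $a$ and $b$ can be achieved in polynomial time if $\Lambda_{ab}(\theta)>1$, and by no estimator if $\Lambda_{ab}(\theta)<1$. Exact matching is the case $\theta=0$. Finitely many convex programs give $\Lambda_{ab}(\theta)$ to any prescribed relative accuracy (Theorem 2).
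2. **What another view is worth.** If the other views are mutually uncorrelated, each adds an explicit amount to $w_{ab}$, and the total must exceed $2$. A view $j$ with $z=w_{aj}+w_{bj}\in[1,2]$ adds $\min\{w_{aj},w_{bj},1-\sqrt{z(2-z)}\}$ (Theorem 3).
3. **Unmatchable views are worth nothing.** Views that cannot be matched to $a,b$ even almost exactly do not move the threshold (Proposition 5). This fails for some laws that are not Gaussian (Example 6).

**Techniques.** The decoder accepts a tuple if it can be extended, for a bounded number of steps, to a plausible partial alignment. A max-flow argument turns a wrongly accepted tuple into a solution of the recursion.

The converse is harder. The ambiguity in the other views can be polynomially larger than the number of errors between $a$ and $b$, so a leading-order count of alignments does not see those errors. We instead couple two data sets that have the same rows but different partners for one row. The coupling is built along a finite tree whose leaves are supplied by artificial unmatched rows. We then show that these rows can be deleted from both data sets at once.

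**Proofs.** The sections give statements and ideas, and the appendices give complete proofs. Beyond textbook facts, Theorem 2 uses one outside result, the Gaussian strong data-processing inequality stated in Appendix B.1.

**Related work.** *Databases.* The exponent $0.8$ above comes from the two-view error curve of Dai et al. (2023, Theorems 3.2 and 3.4), whose converse is for independent edge weights. Wang and Hu (2026) showed that rare subpopulations can obstruct multi-view matching, and they also test subsets of tuples. Our recursion lets such subpopulations, of different sizes, sustain one another.

*Graphs and hypergraphs.* The nearest analogue of Theorem 3 is due to Gaudio et al. (2022), who recover communities exactly with the help of a second graph that is only partly matched. Planted hypergraph matchings with independent weights are studied by Adomaityte et al. (2022) and Villani and Yang (2026). Both treat the matching as a whole.

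*Borrowed tools.* Our decoder is a form of the existential pebble game (Kolaitis and Vardi, 1995), and its analysis uses a fractional version of the orientation theorem of Hakimi (1965). Lemma 8 is a soft-covering lemma (Wyner, 1975), proved by the Jensen argument of Hou and Kramer (2013). Lemma 11 adapts the telescoping argument behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

## 2. Model and notation

Fix $K\ge2$ and let $n\to\infty$. The objects have i.i.d. feature tuples $X_i=(X_i^1,\dots,X_i^K)$ with known law $P=N(0,R)$. The dimensions and $R$ may depend on $n$, and each view is whitened, so $R_{uu}=I$. View $u$ lists the rows $X_i^u$ in an independent uniformly random order. We write $P_B$ for the marginal on a set $B$ of views. Except in Example 6, we assume
$$
h:=\|R-I\|_{\rm op}\to0,\qquad I(X^u;X^v)/\log n\to w_{uv}\in[0,\infty).
$$
Then $\|R_{uv}\|_F^2=(2w_{uv}+o(1))\log n$. Every nonnegative $w$ arises in this way, for instance by giving each pair of views its own coordinates.

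Let $\sigma_{ab}$ send each row of view $a$ to the row of the same object in view $b$. An estimator is a possibly randomized map $f$ from the rows of $a$ to the rows of $b$, computed from all views. Its number of errors $M(f)$ counts the rows on which $f\ne\sigma_{ab}$.

A *block* is a nonempty proper subset of $[K]$. For a family $\mathcal S$ of disjoint blocks, $\mathrm{cut}(\mathcal S)$ is the set of pairs of views lying in two different members of $\mathcal S$. Given a partition $\mathcal P$ of $[K]$ into blocks and a vector $t\in[0,1]^{\mathrm{cut}(\mathcal P)}$, put
$$
A(t)=\sum_{e\in\mathrm{cut}(\mathcal P)}w_e(1-t_e)^2,\qquad
T(t,\mathcal S)=\sum_{e\in\mathrm{cut}(\mathcal S)}w_et_e^2\quad(\mathcal S\subseteq\mathcal P).
$$

## 3. The threshold for a pair

**Definition 1.** For $c\ge0$, let $\mathcal F_0(c)$ consist of all triples $(B,x,y)$ with $B$ a block, $0\le x\le c$ and $y\ge0$. Such a triple belongs to $\mathcal F_{k+1}(c)$ if there are a partition $\mathcal P\ni B$, a vector $t$, and *children* $(C,x_C,y_C)\in\mathcal F_k(c)$, one for each $C\in\mathcal P\setminus\{B\}$, such that
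$$
x+A(t)+\sum_{C\ne B}y_C\le c \tag{1}
$$
and, for every $\mathcal S\subseteq\mathcal P\setminus\{B\}$,
$$
T(t,\mathcal S)\le\sum_{C\in\mathcal S}x_C,\qquad T(t,\mathcal S\cup\{B\})\le y+\sum_{C\in\mathcal S}x_C. \tag{2}
$$
For $\theta\ge0$ define
$$
\Lambda^k_{ab}(\theta)=\inf\{c:\text{ some }(B,x,y)\in\mathcal F_k(c)\text{ has }a\in B,\ b\notin B,\ x-y\ge\theta\},
$$
and let $\Lambda_{ab}(\theta)=\lim_k\Lambda^k_{ab}(\theta)$.

The sets $\mathcal F_k(c)$ decrease in $k$, increase in $c$, and are closed under lowering $x$. Hence $\Lambda^k_{ab}$ increases with $k$. Taking $t=0$ bounds it by $\theta+\sum_ew_e$. It is homogeneous of degree one in $(w,\theta)$. It is also the least value of finitely many convex programs, one for each tree of partitions of depth $k$.

Heuristically, $(B,x,y)$ describes a population of $n^c$ objects and a stray fragment on the views of $B$. If the fragment falls in a certain set of probability $n^{-y}$, it can be traded unnoticed for the $B$-part of any of $n^x$ objects. Condition (1) counts these objects: their correlations across $\mathcal P$ look shrunk by the factors $t_e$, and their other fragments can be traded in turn. Unrelated fragments look that strongly correlated with probability $n^{-T}$. So (2) says that the trades can supply a new tuple around the stray fragment.

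**Theorem 2 (Sharp threshold for a pair).** *Fix $\theta\ge0$ and $k\ge1$.*

*(a) If $\Lambda^k_{ab}(\theta)>1$, the extension decoder below runs in polynomial time and has $M<n^\theta$ with probability tending to one.*

*(b) If $(1+1/k)\Lambda^k_{ab}(\theta)<1$, then $\sup_f\Pr(M(f)<n^\theta)\to0$.*

*In particular, views $a$ and $b$ can be matched exactly if $\Lambda_{ab}(0)>1$ and cannot if $\Lambda_{ab}(0)<1$.*

It follows that
$$
\Lambda^k_{ab}(\theta)\le\Lambda_{ab}(\theta)\le(1+1/k)\,\Lambda^k_{ab}(\theta).
$$
Indeed, if the second inequality failed, a rescaling of $(w,\theta)$ would satisfy the hypothesis of (b) at depth $k$ and that of (a) at a larger depth.

**The extension decoder.** A candidate tuple $\tau$ has one row $\tau^u$ from each view. For $u<v$ with $w_{uv}>0$, score two rows by $g_{uv}(r,r')=r^\top R_{uv}r'/\|R_{uv}\|_F^2$. The score has mean $1$ for rows of the same object and mean $0$ otherwise. For a set $\mathcal T$ of disjoint candidate tuples, let
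$$
\Delta(\mathcal T)=\sum_{u<v:\,w_{uv}>0}w_{uv}\sum_{\tau,\tau'\in\mathcal T}\big(g_{uv}(\tau^u,\tau'^v)-\mathbf 1_{\tau=\tau'}\big)^2 .
$$
Fix $c\in(1,\Lambda^k_{ab}(\theta))$. A set $\mathcal T$ with a root $o\in\mathcal T$ is *admissible*, or *$0$-extendable*, if
$$
\Delta(\mathcal T')\le c|\mathcal T'|-\theta\mathbf 1_{o\in\mathcal T'}\qquad\text{for all }\mathcal T'\subseteq\mathcal T. \tag{3}
$$
It is *$j$-extendable* if it is admissible and every uncovered row lies in some tuple $\tau$, disjoint from $\mathcal T$, for which $\mathcal T\cup\{\tau\}$ is $(j-1)$-extendable with the same root.

The decoder accepts $o$ if $\{o\}$ is $m$-extendable, where $m=4K^k$. It maps each row of view $a$ to the $b$-row of an accepted tuple containing it, and arbitrarily if there is none. Once the scores are computed, this takes $n^{O(Km)}$ operations.

**Proof idea: achievability.** Suppose a wrong tuple is accepted. Extend it to cover the rows of the objects it disturbs, and repeat. Both the true tuples and the alternative tuples met in this way satisfy (3). That is exactly the condition needed to distribute the costs $w_et_e^2$ among neighboring tuples with no load above $c$. The amounts passed in the two directions between neighbors are the numbers $x$ and $y$.

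**Proof idea: converse.** We realize each triple by a coupling of two data sets. Children whose value of $x-y$ clearly exceeds their parent's are realized by induction. The other children are replaced by artificial unmatched fragments, which we call orphans. By (1), the resulting ambiguity involves many more objects than there are orphans. One such object therefore hardly changes the posterior law of which rows are the orphans. So we can draw the same orphans from the posterior in both data sets and delete them.

## 4. What another view is worth

Call the views other than $a,b$ *helpers*. For a helper $j$ put $z_j=w_{aj}+w_{bj}$ and
$$
\beta_j=\begin{cases}1,&z_j\le1,\\ \tfrac12\big(1+\sqrt{z_j(2-z_j)}\big),&1\le z_j\le2,\\ -\infty,&z_j>2,\end{cases}
\qquad \psi_j=\min\{w_{aj},\,w_{bj},\,2-2\beta_j\}.
$$
In the middle range, $\sqrt{\beta_j}+\sqrt{1-\beta_j}=\sqrt{z_j}$. This is the two-view error curve of Dai et al. (2023).

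**Theorem 3 (Uncorrelated helpers).** *Suppose that $w_{jj'}=0$ for all distinct helpers $j,j'$, which is automatic for $K=3$. Let*
$$
\Psi=w_{ab}+\sum_j\psi_j .
$$
*Views $a$ and $b$ can be matched exactly, in polynomial time, if $\Psi>2$. No estimator matches them exactly if $\Psi<2$.*

**Proof idea.** A swap of two objects between $a$ and $b$ can treat helper $j$ in three ways. It can keep $j$ with $b$, at cost $w_{aj}$ in the exponent, or with $a$, at cost $w_{bj}$. It can also choose both objects among the $n^{\beta_j}$ whose row in view $j$ is lost, at cost $2-2\beta_j$. A weighted sum of the inequalities (2) shows that no other rearrangement does better (Appendix C).

**Example 4 (Independent views).** Let $a$ and $b$ be independent, and let each helper have weight $0.9$ to both and weight $0$ to the other helpers. Then $\psi_j=0.4$. With six helpers, $a$ and $b$ can be matched exactly. No other pair can, since each helper is separated from the rest by a cut of weight $1.8$. With four helpers exact matching fails, although every cut between $a$ and $b$ has weight $3.6$.

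A helper with $z_j<1$ contributes nothing, and this extends to arbitrary weights. The *strength* of a set of views is the minimum of $w(\mathrm{cut}(\mathcal P))/(|\mathcal P|-1)$ over its partitions into at least two parts. The maximal sets of strength above $1$, together with the remaining single views, partition $[K]$ into *clusters* (Chan et al., 2016). Suppose that no set has strength exactly $1$. Then two views can be matched almost exactly if and only if they lie in the same cluster (Wang and Hu, 2026, Theorem 2 and Proposition 6).

**Proposition 5 (Views outside the cluster).** *Suppose that no set has strength exactly $1$ and that $a,b$ lie in a cluster $U$. Let $\Lambda^U_{ab}$ be computed from the views of $U$ alone. If $\Lambda^U_{ab}(\theta)<1$, then $\Lambda_{ab}(\theta)<1$.*

For other laws, a view that cannot be matched can still be decisive.

**Example 6 (A noiseless checksum).** Let views $a,b$ share a uniform label from a set of size $\lceil n^{1.9}\rceil$. Let them also hold independent uniform elements $\ell,\ell'$ of $\mathbb Z_q$, where $q=\lceil\sqrt n\rceil$. A third view holds $\ell+\ell'$. Each of its values is repeated about $\sqrt n$ times, so it has vanishing overlap with the other views.

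With high probability, $\Theta(n^{0.1})$ labels occur twice and none occurs three times. Thus $a,b$ cannot be matched exactly on their own. Now match the unique labels and delete their sums from the third view. The $O(n^{0.1})$ remaining values are the true sums of the colliding objects. A wrong sum within a collision equals a given true sum with probability $1/q$. Since $n^{0.2}/q\to0$, the remaining values resolve every collision.

## 5. Discussion

**The formula.** For general weights the threshold is a limit with an explicit error bound. We do not know whether it always has a finite description like that of Theorem 3. The critical case $\Lambda_{ab}(\theta)=1$ is not treated.

**Computation.** The exponent of our decoder grows quickly as the margin shrinks. Whether an exponent depending only on $K$ suffices for a pair is open.

**Other laws.** Weak Gaussian correlations make costs add over pairs of rows, and they allow one fragment to fit two unrelated tuples. Example 6 shows that, for other laws, global constraints can change which views matter. The threshold for a pair under a fixed coordinate law with full support remains open.

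## References

- U. Adomaityte, A. Toshniwal, G. Sicuro and L. Zdeborová. Planted matching problems on random hypergraphs. *Phys. Rev. E*, 2022.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced and T. Liu. Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.
- O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.
- O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459, 2023.
- E. Erkip and T. M. Cover. The efficiency of investment information. *IEEE Trans. Inf. Theory*, 1998.
- J. Gaudio, M. Z. Rácz and A. Sridhar. Exact community recovery in correlated stochastic block models. *COLT*, 2022.
- S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 1965.
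- J. Hou and G. Kramer. Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*, 2013.
- P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *J. Comput. Syst. Sci.*, 1995.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- L. Villani and D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.
- R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
- T. L. H. Wee, K. Y. Yang, Z. Fan and C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

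## Appendix A. Proof of Theorem 2(a)

### A.1 True tuples

**Lemma 7.** *For a given set $\mathcal T$ of boundedly many true tuples and fixed $s$, we have $\Pr(\Delta(\mathcal T)>s)\le n^{-s+o(1)}$.*

*Proof.* We may assume $s>0$. Write $\Delta(\mathcal T)=|\delta|^2$, where the vector $\delta$ has the boundedly many entries $\sqrt{w_{uv}}\,(g_{uv}(\tau^u,\tau'^v)-\mathbf 1_{\tau=\tau'})$.

For fixed $\lambda$, the variable $\langle\lambda,\delta\rangle\log n$ is a centered quadratic form in a Gaussian vector with covariance $\Sigma=I+O(h)$. Distinct entries of $\delta$ occupy disjoint blocks of its symmetric matrix $F$. Hence
$$
\|F\|_{\rm op}=O(h),\qquad \|F\|_F^2=(|\lambda|^2/4+o(1))\log n .
$$
With $\tilde F=\Sigma^{1/2}F\Sigma^{1/2}$, the logarithm of its exponential moment is
$$
-\tfrac12\log\det(I-2\tilde F)-\operatorname{tr}\tilde F=(|\lambda|^2/4+o(1))\log n .
$$
For a unit vector $e$ and $r>0$, taking $\lambda=2re$ gives $\Pr(\langle e,\delta\rangle\ge r)\le n^{-r^2+o(1)}$. A union bound over an arbitrarily fine fixed net of the unit sphere finishes the proof. ∎

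Since $c>1$, with high probability every set $\mathcal T$ of at most $m+1$ true tuples has $\Delta(\mathcal T)\le c|\mathcal T|$. We work on this event.

Call an object *bad* if it belongs to such a set with $\Delta(\mathcal T)>c|\mathcal T|-\theta$. By Lemma 7, the expected number of bad objects is at most
$$
\sum_{\ell=1}^{m+1}\ell\, n^{\ell-c\ell+\theta+o(1)}=o(n^\theta).
$$
So with high probability fewer than $n^\theta$ objects are bad.

Let $o$ be the true tuple of an object that is not bad. Every set of at most $m+1$ true tuples containing $o$ is admissible with root $o$, so $o$ is accepted. It remains to show that no accepted tuple $o'$ has the same $a$-row as $o$ and a different $b$-row. Suppose that one does.

### A.2 From a wrong tuple to the recursion

*Exploration.* Build sets $V_0\subseteq\dots\subseteq V_k$ of true and alternative tuples. Start from $V_0=\{o,o'\}$, with $o$ true and $o'$ alternative. To obtain $V_{j+1}$, add every true tuple that meets an alternative tuple of $V_j$. Also use the extendability of $\{o'\}$ to cover, one row at a time, all rows of the true tuples of $V_j$ by alternative tuples.

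Each tuple brings in at most $K$ others, so $|V_k|\le2(1+K+\dots+K^k)\le m$. The alternative tuples are therefore disjoint and admissible with root $o'$. The true tuples are admissible with root $o$.

Join a true and an alternative tuple if they share a row, and let $B(\tau,\tau')$ be the set of views in which they agree. This graph is connected. Two neighbors that agreed in all views would form a whole component, which is impossible because $o\ne o'$. So every $B(\tau,\tau')$ is a block.

For $\tau\in V_{k-1}$, the blocks shared with its neighbors form a partition $\mathcal P_\tau$ of $[K]$. For $e\in\mathrm{cut}(\mathcal P_\tau)$, let $t^\tau_e$ be the score of the corresponding two rows of $\tau$, clipped to $[0,1]$. Set $t_e^\tau=0$ if $w_e=0$. Clipping increases neither $t^2$ nor $(1-t)^2$.

*Distributing the costs.* For each such $\tau$ and $e$, create an item of size $w_e(t^\tau_e)^2$. Its two *holders* are the neighbors of $\tau$ that contain the two rows. Give each $\tau\in V_k$ the capacity
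$$
c-\theta\mathbf 1_{\tau\in V_0}-A(t^\tau),
$$
omitting the last term if $\tau\notin V_{k-1}$.

Let $\mathcal T$ be a set of vertices on one side of the graph. The items with both holders in $\mathcal T$ are bounded by distinct terms of $\Delta(\mathcal T)$ with $\tau\ne\tau'$. The sums $A(t^\tau)$ for $\tau\in\mathcal T$ are bounded by its terms with $\tau=\tau'$. By (3), the total size of these items is at most the total capacity of $\mathcal T$. In particular, all capacities are nonnegative.

By the max-flow min-cut theorem, every item can be divided between its holders so that no capacity is exceeded. Let $z(\tau\to\tau')$ be the amount that $\tau'$ receives from the items of $\tau$.

*The triples.* We claim that for $0\le j\le k$, every $\tau\in V_{k-j}$ and every neighbor $\tau'$,
$$
\big(B(\tau,\tau'),\ z(\tau'\to\tau)+\theta\mathbf 1_{\tau\in V_0},\ z(\tau\to\tau')\big)\in\mathcal F_j(c).
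$$
For $j=0$ this follows from the capacity of $\tau$.

For $j\ge1$, use $\mathcal P_\tau$ and $t^\tau$. Every other neighbor $\tau''$ lies in $V_{k-j+1}$. By induction, lowering $x$ if necessary, it supplies the child
$$
\big(B(\tau,\tau''),\ z(\tau\to\tau''),\ z(\tau''\to\tau)\big)\in\mathcal F_{j-1}(c).
$$
Condition (1) is the capacity constraint at $\tau$. Condition (2) holds because every item of $\tau$ goes entirely to its two holders. This proves the claim.

Apply it with $j=k$ to $(o,o')$ and to $(o',o)$. Both triples have the block $B(o,o')$, which contains $a$ and not $b$. Their values of $x-y$ sum to $2\theta$, so one is at least $\theta$. Hence $\Lambda^k_{ab}(\theta)\le c$, contradicting the choice of $c$. ∎

## Appendix B. Proof of Theorem 2(b)

All laws below depend on $n$, and all exponents are constants. We write $\mathcal L(V)$ for the law of $V$.

### B.1 Domination

For $\kappa\ge0$, write $\mu\preceq n^\kappa\nu$ if $\mu\ll\nu$ and
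$$
\mathbb E_\mu\log\Big(1+n^{-\kappa}\frac{d\mu}{d\nu}\Big)=o(\log n).
$$
We use four facts.

**(F1)** The relation persists if $\kappa$ is increased or the same Markov kernel is applied to both laws. The second statement is data processing for the convex function $s\mapsto s\log(1+n^{-\kappa}s)$.

**(F2)** The relation implies $D(\mu\|\nu)=O(\log n)$. By Markov's inequality it also implies, for each fixed $\epsilon>0$ and uniformly over events $E$,
$$
\mu(E)\le n^{\kappa+\epsilon}\nu(E)+o(1).
$$
Conversely, $D(\mu\|\nu)=o(\log n)$ implies $\mu\preceq\nu$, because $\mathbb E_\mu\log(1+d\mu/d\nu)\le D(\mu\|\nu)+\log2$.

**(F3)** Let $\Sigma,\Sigma'$ be within $o(1)$ of $I$ in operator norm, with $\|\Sigma-\Sigma'\|_F^2=(4\kappa+o(1))\log n$. Then $N(0,\Sigma)\preceq n^\kappa N(0,\Sigma')$.

To see this, let $1+\lambda_i$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. Under the first law, the log density ratio is $\frac12\sum_i(\lambda_iG_i^2-\log(1+\lambda_i))$ with independent standard normals $G_i$. It has mean $(\kappa+o(1))\log n$ and variance $O(\log n)$.

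**(F4)** Let $U,V$ be jointly Gaussian vectors with all canonical correlations at most $\varrho$, and let $O-U-V$ be a Markov chain. Then $I(O;V)\le\varrho^2I(O;U)$.

This is the Gaussian strong data-processing inequality; see Erkip and Cover (1998) for scalars. For vectors, the channel from $U$ to $V$ factors through the Ornstein–Uhlenbeck kernel with correlation $\varrho$. That kernel contracts divergence from the standard Gaussian by the factor $\varrho^2$ (Bakry et al., 2014, Chapter 5).

We also use that $\log(1+st)$ and $\log(1+s+t)$ are both at most $\log(1+s)+\log(1+t)$ for $s,t\ge0$.

**Lemma 8 (Hiding in lists).** *Suppose that for every $\mathcal S\subseteq[q]$,*
$$
\mathcal L\big(O,(\xi_j)_{j\in\mathcal S}\big)\preceq n^{\kappa+\sum_{j\in\mathcal S}\alpha_j}\ \nu_0\otimes\bigotimes_{j\in\mathcal S}\nu_j .
$$
*Insert each $\xi_j$ at an independent uniform position among $N_j-1$ independent draws from $\nu_j$, where $N_j\ge n^{\alpha_j}$. Then*
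$$
\mathcal L(O,\text{lists})\preceq n^\kappa\,\nu_0\otimes\bigotimes_j\nu_j^{\otimes N_j}.
$$

*Proof.* Let $\ell_{\mathcal S}$ be the density ratio in the hypothesis. The density ratio $\ell$ in the conclusion is the average of $\ell_{[q]}$ over all choices of one entry from each list. Group these choices by the set $\mathcal S$ of lists in which the inserted entry is chosen. Integrating out the other entries gives
$$
\mathbb E[\ell\mid O,\xi_1,\dots,\xi_q]\le\sum_{\mathcal S}\frac{\ell_{\mathcal S}(O,\xi_{\mathcal S})}{\prod_{j\in\mathcal S}N_j}.
$$
Apply Jensen's inequality to $\log(1+n^{-\kappa}\ell)$, and then subadditivity. Each resulting term has expectation $o(\log n)$. ∎

### B.2 Switches

A *pile* is an unordered collection of rows, each tagged with its view. We write $+$ for the union of piles and identify a tuple or fragment with the pile of its rows. Let $\mathsf P_N$ be the law of the pile of $N$ independent objects. An *orphan on $C$* is an independent draw from $P_C$.

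**Definition 9.** Let $\mathsf B$ be a law on piles. A *$(B,p,y)$-switch over $\mathsf B$* consists of random piles $Z,Z'$, fragments $r,r',\hat r$ on the views of $B$, and fragments $\rho,\rho'$ on the other views. They must have the following properties.

- **(S1)** The joint law is invariant under exchanging $(Z,r,\rho)$ with $(Z',r',\rho')$. Moreover $(r,r')\sim P_B\otimes P_B$, and $\rho,\rho'$ differ in every view almost surely.
- **(S2)** $Z+\rho=Z'+\rho'$ with probability $1-o(1)$.
- **(S3)** With $\xi=(r,\rho)$ and $\hat\xi=(\hat r,\rho)$, we have $\mathcal L(Z,V)\preceq n^\kappa\,\mathsf B\otimes\nu$ in each of the following five cases.

| case | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $V$ | empty | $\xi$ | $r'$ | $(\xi,r')$ | $\hat\xi$ |
| $\nu$ | trivial | $P$ | $P_B$ | $P\otimes P_B$ | $P$ |
| $\kappa$ | $0$ | $p$ | $y$ | $p+y$ | $p+y$ |

We also write $\xi'=(r',\rho')$ and $\hat\xi'=(\hat r,\rho')$. By (S2), $Z+\hat\xi=Z'+\hat\xi'$ with high probability.

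**Lemma 10 (Gluing).** *Let $B$, $y$, $\mathcal P$, $t$ and children $(C,x_C,y_C)\in\mathcal F_0(c_0)$ satisfy (2). Split the children into sets $\mathcal R$ and $\mathcal O$. Suppose that each $C\in\mathcal R$ has a $(C,c_0-x_C,y_C)$-switch over some $\mathsf P_{N_C}$.*

*Let $\mathsf B$ be the law of a pile of $\sum_{C\in\mathcal R}(N_C+\lceil n^{c_0}\rceil)$ objects together with $\lceil n^{x_C}\rceil$ orphans on each $C\in\mathcal O$. Then there is a $(B,p,y)$-switch over $\mathsf B$ with*
$$
p=A(t)+\sum_{C\in\mathcal R}y_C .
$$

*Proof. Construction.* Obtain $R^t$ from $R$ by multiplying $R_{uv}$ by $t_{uv}$ for every pair in $\mathrm{cut}(\mathcal P)$. Let $\zeta=(\xi,\xi',\hat r)$ be a centered Gaussian vector such that:

- $\xi$ and $\xi'$ are independent with covariance $R^t$;
- $\hat\xi$ and $\hat\xi'$ each have covariance $R^t$;
- $\hat r$ is uncorrelated with $r$ and $r'$.

The prescribed covariance is $I+O(h)$, so $\zeta$ exists for large $n$.

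For $C\in\mathcal R$, draw its switch conditionally on $(r_C,r'_C)=(\xi'^C,\xi^C)$, independently of everything else given this pair. The pair has law $P_C\otimes P_C$, so the switch of $C$ keeps its own law. Denote its piles by $Z_C,Z_C'$ and its tuples by $\xi_C=(r_C,\rho_C)$ and $\xi'_C=(r'_C,\rho'_C)$. Let $W_C$ consist of $\lceil n^{c_0}\rceil-1$ fresh objects.

For $C\in\mathcal O$, let $Z_C,Z'_C,\rho_C,\rho_C'$ be empty, and put $\xi_C=\xi'^C$ and $\xi'_C=\xi^C$. Let $W_C$ consist of $\lceil n^{x_C}\rceil-1$ fresh orphans on $C$. Define
$$
Z=\sum_{C\ne B}(Z_C+\xi_C+W_C),\qquad Z'=\sum_{C\ne B}(Z'_C+\xi'_C+W_C).
$$
Property (S1) holds by construction. Property (S2) follows from (S2) for the children, because
$$
Z+\rho=\sum_{C\ne B}\big(Z_C+\rho_C+\xi^C+\xi'^C+W_C\big).
$$

*Setting up (S3).* Fix a case and a set $\mathcal S$ of children. Put $i=1$ in cases 2, 4 and 5, and $i=0$ otherwise. Put $j=1$ in cases 3, 4 and 5, and $j=0$ otherwise. Then $\kappa=ip+jy$. Let $\mathcal S_0=\mathcal S$ and $\mathcal S_1=\mathcal S\cup\{B\}$.

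Let $\mu$ be the law of $\big(V,(Z_C)_{C\in\mathcal R},(\xi_C)_{C\in\mathcal S}\big)$. Let $\nu^*$ be the product law under which $V\sim\nu$, $Z_C\sim\mathsf P_{N_C}$, and $\xi_C$ is an object for $C\in\mathcal R$ and an orphan for $C\in\mathcal O$. We first compare some marginals of $\mu$ and $\nu^*$.

The vector $G=\big(V,(\xi'^C)_{C\in\mathcal S}\big)$ is Gaussian under both laws. The two covariances differ by blocks $t_eR_e$ for $e\in\mathrm{cut}(\mathcal S_j)$. If $i=1$, they also differ by blocks $(t_e-1)R_e$ inside $V$, for $e\in\mathrm{cut}(\mathcal P)$. By (F3), the marginal of $G$ is dominated with exponent
$$
iA(t)+T(t,\mathcal S_j).
$$

For $C\in\mathcal R$, let $O_C$ consist of $Z_C$, of $\xi_C$ if $C\in\mathcal S$, and of $r'_C=\xi^C$ if $i=1$. By one of cases 1–4 for the child, the marginal of $O_C$ is dominated with exponent
$$
\mathbf 1_{C\in\mathcal S}(c_0-x_C)+iy_C .
$$

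*The children are nearly independent given $G$.* Split the pair $(\xi^C,\xi'^C)$ into the part $G_C$ contained in $G$ and the rest $H_C$. Note that $G_C$ is also part of $O_C$. Let $\zeta_{-C}$ be $\zeta$ without this pair.

Let $\tilde\mu$ be obtained by drawing $G$ from $\mu$, and then each $O_C$ independently from its $\mu$-law given $G_C$. Order the children. The chain rule and data processing give
$$
D(\mu\|\tilde\mu)=\sum_{C\in\mathcal R}I\big(O_C;G,O_{<C}\mid G_C\big)\le\sum_{C\in\mathcal R}I(O_C;\zeta_{-C}\mid G_C).
$$
Given $G_C$, the chain $O_C-H_C-\zeta_{-C}$ is Markov, and $(H_C,\zeta_{-C})$ is Gaussian with covariance $I+O(h)$. By (F4), each term is at most $O(h^2)\,I(O_C;H_C\mid G_C)$.

Since $G_C$ is part of $O_C$, this conditional information is at most $I(O_C;H_C)$. Under the child's reference law in case 4, $O_C$ and $H_C$ are independent. So $I(O_C;H_C)$ is at most the child's divergence in case 4, which is $O(\log n)$ by (F2). Therefore $D(\mu\|\tilde\mu)=o(\log n)$, and $\mu\preceq\tilde\mu$.

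*Conclusion.* Each $G_C$ has the same law under $\mu$ and $\nu^*$. Writing marginals as subscripts, we therefore have
$$
\frac{d\mu}{d\nu^*}=\frac{d\mu}{d\tilde\mu}\cdot\frac{d\mu_G}{d\nu^*_G}\cdot\prod_{C\in\mathcal R}\frac{d\mu_{O_C}}{d\nu^*_{O_C}} .
$$
By subadditivity the exponents add. Using (2), $\mu$ is dominated by $\nu^*$ with exponent
$$
ip+T(t,\mathcal S_j)+\sum_{C\in\mathcal S\cap\mathcal R}(c_0-x_C)\ \le\ \kappa+\sum_{C\in\mathcal S\cap\mathcal R}c_0+\sum_{C\in\mathcal S\cap\mathcal O}x_C .
$$
This is the hypothesis of Lemma 8, with $O=(V,(Z_C)_C)$ and each $\xi_C$ inserted into $W_C$. Merging the lists and the piles $Z_C$ into one pile gives (S3), by (F1). ∎

### B.3 Removing the orphans

**Lemma 11 (Removal).** *Suppose there is a $(B,p,y)$-switch over the law of a pile of $N_0=O(n^c)$ objects and $O(n^\alpha)$ orphans, where $\alpha\ge0$ and*
$$
p+y+\alpha<c.
$$
*Then there is a $(B,p,y)$-switch over $\mathsf P_N$ for some $N=O(n^c)$.*

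*Proof.* Let $\Omega$ be the pile of orphans, and let $Y_N$ be its union with $N$ independent objects. Write $\pi_N(\cdot\mid Y_N)$ for the posterior law of $\Omega$, which is a subset of $Y_N$. Put $H_N=H(\Omega\mid Y_N)$. Counting subsets gives $0\le H_N=O(n^\alpha\log n)$ for $N\le N_0+\lceil n^c\rceil$.

For one more independent object $X$, we have $H(\Omega\mid Y_N,X)=H_N$. Hence
$$
H_{N+1}-H_N=\mathbb E\,D\big(\pi_N(\cdot\mid Y_N)\,\big\|\,\pi_{N+1}(\cdot\mid Y_N+X)\big).
$$
These increments telescope. So for some $N\in[N_0,N_0+\lceil n^c\rceil)$, the increment is $O(n^{\alpha-c}\log n)$.

Fix $\delta>0$. By the inequalities of Pinsker and Markov, the two posteriors differ by more than $\delta$ in total variation with probability $O(n^{\alpha-c}\log n)$.

Add the same $N-N_0$ fresh objects to $Z$ and $Z'$. By (F1), this gives a switch over $\mathcal L(Y_N)$. Since $p+y+\alpha<c$, case 5 of (S3) and (F2) show that
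$$
\big\|\pi_N(\cdot\mid Z)-\pi_{N+1}(\cdot\mid Z+\hat\xi)\big\|_{\rm TV}\to0\quad\text{in probability}.
$$
The same holds for $Z'$ and $\hat\xi'$. As $Z+\hat\xi=Z'+\hat\xi'$ with high probability, we obtain
$$
\|\pi_N(\cdot\mid Z)-\pi_N(\cdot\mid Z')\|_{\rm TV}\to0\quad\text{in probability}.
$$

Given the whole switch, draw $(\Omega,\Omega')$ from the standard maximal coupling of these two posteriors, which is symmetric. Replace $Z,Z'$ by $Z-\Omega$ and $Z'-\Omega'$.

Property (S1) is preserved. So is (S2), because $\Omega=\Omega'$ with high probability. Deleting a posterior sample of the orphans is a Markov kernel that maps $\mathcal L(Y_N)$ to $\mathsf P_N$. Thus (S3) holds over $\mathsf P_N$, by (F1). ∎

### B.4 Every sufficiently deep triple has a switch

Assume $(1+1/k)\Lambda^k_{ab}(\theta)<1$. Choose constants $c_0,\gamma,c$ with
$$
c_0>\Lambda^k_{ab}(\theta),\qquad\gamma>c_0/k,\qquad c_0+\gamma<c<1.
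$$
We claim that every $(B,x,y)\in\mathcal F_j(c_0)$ with $x-y>c_0-j\gamma$ has a $(B,c_0-x,y)$-switch over $\mathsf P_N$, for some $N=O(n^c)$. For $j=0$ there is no such triple.

For $j\ge1$, take children as in Definition 1. Put $C$ in $\mathcal R$ if $x_C-y_C\ge x-y+\gamma$, and in $\mathcal O$ otherwise. The children in $\mathcal R$ have switches by induction. Lemma 10 gives a $(B,p,y)$-switch, and by (1),
$$
p\le c_0-x-\sum_{C\in\mathcal O}y_C .
$$
For each $C\in\mathcal O$,
$$
p+y+x_C\le c_0-(x-y)+(x_C-y_C)<c_0+\gamma<c.
$$
If $\mathcal O$ is nonempty, Lemma 11 with $\alpha=\max_{C\in\mathcal O}x_C$ therefore removes the orphans. Since $p\le c_0-x$, the claim follows.

By the choice of $c_0$, some $(B,x,y)\in\mathcal F_k(c_0)$ has $a\in B$, $b\notin B$ and $x-y\ge\theta>c_0-k\gamma$. It has a $(B,p,y)$-switch over $\mathsf P_N$ with
$$
p+y\le c_0-\theta,\qquad N=O(n^c).
$$

### B.5 From a switch to errors

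Put $m=N+\lceil n^c\rceil$, and consider any estimator for the problem with $m$ objects. The orders of the views are uniform, so we may treat the estimator as a randomized function of the pile.

Group $Z$ into $N$ tuples by sampling from the conditional law of $N$ independent objects given their pile. Append a list formed by inserting $\hat\xi$ at a uniform position among $\lceil n^c\rceil-1$ fresh objects. Call the result $\mathbf X$. Form $\mathbf X'$ in the same way from $Z'$, $\hat\xi'$ and the same fresh objects.

With high probability $\mathbf X$ and $\mathbf X'$ have the same pile. The row $\hat r^a$ has partner $\rho^b$ in the first and $\rho'^b\ne\rho^b$ in the second. By symmetry, the estimator errs on the distinguished object of $\mathbf X$ with probability at least $1/2-o(1)$.

Under the reference law of case 5, the $m$ objects are i.i.d. By exchangeability, the probability of erring on the distinguished object while making fewer than $n^\theta$ errors is then at most $n^\theta/m\le n^{\theta-c}$. Since $p+y+\theta<c$, (F2) shows that this event has probability $o(1)$ for $\mathbf X$. So the estimator makes at least $n^\theta$ errors on $\mathbf X$ with probability at least $1/2-o(1)$.

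Cases 1 and 5 and Lemma 8 give $\mathcal L(\mathbf X)\preceq P^{\otimes m}$. Apply (F2) with $\epsilon=(1-c)/2$. For large $n$, every estimator makes at least $n^\theta$ errors on $m$ independent objects with probability at least $n^{-\epsilon}/3$.

Finally, form $\lfloor n/m\rfloor$ disjoint groups of $m$ objects, and reveal the group of every row. The groups are independent copies of the $m$-object problem, and their alignments are independent given the data. Therefore
$$
\sup_f\Pr\big(M(f)<n^\theta\big)\le\big(1-n^{-\epsilon}/3\big)^{\lfloor n/m\rfloor}\to0,
$$
because $m=O(n^c)$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 5

### C.1 Uncorrelated helpers

The number $\Psi$ is continuous in $w$, since at $z_j=2$ we have $2-2\beta_j=1\ge\min\{w_{aj},w_{bj}\}$. By homogeneity and Theorem 2, it suffices to show that $\Psi\le2$ implies $\Lambda_{ab}(0)\le1$, and that $\Psi>2$ implies $\Lambda_{ab}(0)\ge1$.

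For $z_j\le2$ put
$$
p_j=\frac{\sqrt{1-\beta_j}}{\sqrt{\beta_j}+\sqrt{1-\beta_j}}\le\frac12 .
$$
This is decreasing in $\beta_j$, and direct substitution gives
$$
z_jp_j^2=1-\beta_j,\qquad z_j(1-p_j)^2\le\beta_j,\qquad z_jp_j-\frac{\beta_jp_j}{1-p_j}=1-\beta_j. \tag{4}
$$

**The case $\Psi\le2$.** Let $H$ be the set of helpers with $\psi_j=2-2\beta_j$. For $j\in H$, take $t=1-p_j$ on the pairs $aj$ and $bj$. By (4), each of the triples $(\{j\},\beta_j,0)$ and $([K]\setminus\{j\},\beta_j,0)$ satisfies (1) and (2) at $c=1$, with the other as its child. So both lie in every $\mathcal F_k(1)$.

Attach each helper outside $H$ to whichever of $a,b$ it has the larger weight with. This gives blocks $S\ni a$ and $S'\ni b$, with total weight $\lambda=w_{ab}+\sum_{j\notin H}\psi_j$ between them. Use the partition into $S$, $S'$ and the singletons of $H$. Take $t=1/2$ between $S$ and $S'$, and $t=1-p_j$ on the pairs $aj$ and $bj$ for $j\in H$.

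Give $(S,\lambda/4,0)$ the children $(S',\lambda/4,0)$ and $(\{j\},\beta_j,0)$ for $j\in H$. Then (2) follows from (4). The left side of (1) is
$$
\lambda/2+\sum_{j\in H}(1-\beta_j)=\Psi/2\le1.
$$
The same holds with $S$ and $S'$ exchanged. So $(S,\lambda/4,0)$ lies in every $\mathcal F_k(1)$, and $\Lambda_{ab}(0)\le1$.

**A weighted inequality.** Consider a triple and its children at $c=1$. Choose $\mu_C\in[0,1]$ for $C\in\mathcal P$, with $\mu_B=1$. For a cut pair $e$, let $\mu_e$ be the smaller of the values at its two blocks.

Apply the second inequality of (2) to $\{C\ne B:\mu_C>u\}$ and integrate over $u\in[0,1]$. This gives
$$
\sum_e\mu_ew_et_e^2\le y+\sum_{C\ne B}\mu_Cx_C .
$$
Add (1), and use $y_C\ge\mu_Cy_C$ and $(1-t)^2+\mu t^2\ge\mu/(1+\mu)$. We get
$$
x-y\le1-\sum_{e\in\mathrm{cut}(\mathcal P)}\frac{\mu_e}{1+\mu_e}\,w_e+\sum_{C\ne B}\mu_C(x_C-y_C). \tag{5}
$$

**The case $\Psi>2$.** Let
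$$
s(B)=\lim_k\,\sup\{x-y:(B,x,y)\in\mathcal F_k(1)\}\in[-\infty,1].
$$
Put $\bar s(B)=-\infty$ if $B$ contains exactly one of $a,b$. Otherwise let $\bar s(B)$ be the least $\beta_j$ among the helpers that the cut $B|B^c$ separates from $a,b$. We show that $s(B)\le\bar s(B)$ for every block, which implies $\Lambda_{ab}(0)\ge1$.

Suppose not. Among the violating blocks, choose $B$ with the largest value $s=s(B)$. Every block $C$ then has $s(C)\le\max\{s,\bar s(C)\}$. Take nearly optimal triples for $B$ as $k\to\infty$. One partition $\mathcal P$ occurs infinitely often, and for it (5) gives, for every choice of $\mu$,
$$
s\le1-\sum_e\frac{\mu_e}{1+\mu_e}\,w_e+\sum_{C\ne B}\mu_C\max\{s,\bar s(C)\}. \tag{6}
$$

*Suppose that $a,b$ lie in one member $U$ of $\mathcal P$.* Since $\bar s(B)<s$, there is a helper $j$ with $\beta_j<s$, lying in a member $C\ne U$, such that $B\in\{U,C\}$. Both $\bar s(U)$ and $\bar s(C)$ are below $s$.

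Give the one of $U,C$ that is not $B$ the value $\mu=p/(1-p)$, and give all other children the value $0$. Then (6) yields
$$
z_j\le\frac{1-s}{p}+\frac{s}{1-p}\qquad(0<p\le1/2).
$$
At $p=1/2$ this gives $z_j\le2$, so $1/2\le\beta_j<s\le1$. Taking the infimum over $p$ now gives
$$
z_j\le(\sqrt s+\sqrt{1-s})^2<(\sqrt{\beta_j}+\sqrt{1-\beta_j})^2=z_j,
$$
a contradiction.

*Suppose that $a\in S$ and $b\in S'$ for different members $S,S'$ of $\mathcal P$.* Call a member $C$ *low* if $\bar s(C)<s$. There are $q\ge2$ low members, including $S$, $S'$ and $B$. Give each low child $\mu_C=1/(q-1)$. These children contribute $s$ to the last sum of (6), and pairs between low members have coefficient $1/q$.

The weight between $S$ and $S'$ is at least $w_{ab}$ plus the sum of $\psi_j$ over the helpers in $S\cup S'$.

Any other low member $C$ contains a helper with $\beta_j<1$, that is, with $z_j>1$. For this helper $\psi_j\le z_j-1$: use $1-\sqrt{1-(z-1)^2}\le z-1$ on $[1,2]$, and $z/2\le z-1$ for $z\ge2$. Every helper has $\psi_j\le z_j$. So the weight between $C$ and $\{a,b\}$ is at least $1+\sum_{j\in C}\psi_j$.

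A member $C$ that is not low consists of helpers with $z_j\le2$. Put
$$
F_C(p)=p\sum_{j\in C}z_j-\frac{\bar s(C)\,p}{1-p},\qquad p_C=\max_{j\in C}p_j .
$$
The maximum is attained at a helper with $\beta_j=\bar s(C)$. So (4) gives
$$
F_C(p_C)\ge\sum_{j\in C}(1-\beta_j)\ge\tfrac12\sum_{j\in C}\psi_j .
$$
Choose $\mu_C$ with $\mu_C/(1+\mu_C)=2p_C/q\le1/q$. Then $\mu_C\le1/(q-1)$, so $C$ contributes $-F_C(2p_C/q)$ to the right side of (6). Since $F_C$ is concave and vanishes at $0$, this contribution is at most $-\frac1q\sum_{j\in C}\psi_j$.

Adding these bounds, (6) gives
$$
s\le1+s-\frac{\Psi+q-2}{q},
$$
that is, $\Psi\le2$. This contradiction proves Theorem 3. ∎

### C.2 Views outside the cluster

We may assume $U\ne[K]$. We first show that every family of $j\ge2$ clusters has cut weight below $j-1$. Otherwise take a minimal family that violates this. By minimality, merging its members into $i\ge2$ groups leaves cut weight at least $(j-1)-(j-i)=i-1$. So the graph obtained by contracting its clusters has strength at least $1$.

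By the Tutte–Nash-Williams theorem, strength at least $1$ is equivalent to the existence of a random spanning tree that uses each edge $e$ with probability at most $w_e$. Combining such trees for the contracted graph and for each cluster gives one for the union of the family. The union therefore has strength at least $1$, and hence above $1$. This contradicts the maximality of the clusters.

Choose $c\in(\Lambda^U_{ab}(\theta),1)$ such that every family of $j$ clusters has cut weight at most $(j-1)c$. Use the partition into clusters and $t=1$. Then the triples $(C,c,0)$, one for each cluster, serve as one another's children, so they lie in every $\mathcal F_k(c)$.

We show by induction on $k$ that every triple of $\mathcal F_k(c)$ for the views of $U$ is also such a triple for all views. The case $k=0$ is immediate. For the step, append the other clusters to the partition of $U$, with children $(C,c,0)$ and $t=1$ on all new cut pairs.

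Condition (1) is unchanged. If a subfamily contains $j$ new children, the right sides of (2) increase by $jc$. The left sides increase by at most the cut weight of these $j$ clusters together with $U$, which is at most $jc$. Hence $\Lambda_{ab}(\theta)\le c<1$, which proves Proposition 5. ∎
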